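# Complete Disagreement under Approximate Certainty: A Three-Quarters Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acemoglu, Chernozhukov and Yildiz (2006) study two Bayesians who see the same binary signals and are almost certain how accurate they are. The remaining doubt is a shrinking copy of a fixed density. Under their monotonicity and convergence conditions, the tails of this density decide whether the two come to agree, and neither expects the evidence to mislead the other. We determine how much worse the outcome can be when the density is only required to be symmetric, positive and continuous. Disagreement is *complete* when one individual learns the true state and the other rules it out. (1) For every $\beta\in[0,3/4]$, there is a single density under which any two individuals with different accuracy estimates in $(1/2,1)$ each attach limiting probability $\beta$ to complete disagreement. Its tail probabilities can match those of the normal, or of any other admissible density, to any relative precision. (2) For every density, the lower limit of this probability is at most $3/4$, outside a null set of pairs of estimates. (3) The null set cannot be removed.

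With $K$ states, consider distinct models that match the states in the same way. The largest limiting probability of complete disagreement that one density can guarantee for all such models, conditional on the state, is $1-(K-1)^{K-1}/K^K$. For densities that decrease along rays, with at least three signal values, it is $1-1/K$.

**Keywords:** asymptotic disagreement, approximate certainty, nontransitive dice.

**JEL Classification:** C11, D71, D83.

## 1 Introduction

Shared evidence is supposed to bring rational people together. Acemoglu, Chernozhukov and Yildiz (2006), henceforth ACY, showed that very little doubt about the meaning of the evidence can prevent this. In their model, two individuals observe an infinite sequence of binary signals about a binary state. Individual $i$ believes that the accuracy of the signals is $\hat p^i+X/m$, where $\hat p^i>1/2$, the error $X$ has a fixed *determining density* $f$, and $m$ is large. Each expects to learn the state. If $\hat p^1\ne\hat p^2$, they expect to agree when $f$ has rapidly-varying tails, and to disagree when it has regularly-varying tails.

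The disagreement in this result is mild. Each individual expects the other to move toward the truth and stop short of it, and the shortfall vanishes as $\hat p^1-\hat p^2\to0$. The result also assumes that $f$ is eventually decreasing and that the ratios $f(mx)/f(my)$ converge. We ask how far the conclusion can be pushed without these two conditions. Can a single shape of doubt make every two individuals expect *complete disagreement*, in which one learns the truth and the other becomes certain of the false state?

For symmetric, positive and continuous $f$, we prove the following as $m\to\infty$.

1. Every probability $\beta\le3/4$ of complete disagreement is attainable, by one density that works for all pairs $\hat p^1\ne\hat p^2$, however close. The tail probabilities of $f$ place no restriction on $\beta$.

2. No density does better. For almost every pair, the lower limit of the probability that the other individual moves toward the false state *at all* is at most $3/4$.

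3. The words "almost every" are needed. There is a density for which the probability tends to one at every pair of distinct rational estimates.

The reason for the constant is as follows. The observed frequency surprises the other individual in either state. He must choose between a smaller error in his estimate, which implies the true state, and a larger error, which implies the false one. He is misled when $f$ is higher at the larger error. After averaging over nearby pairs of estimates, the two values of $f$ behave like independent rolls of two dice, one for each scale of error. To mislead him for all large $m$, each die must tend to beat the dice at smaller scales. Yet integrability forces the numbers on the dice down to zero. This is the situation of nontransitive dice, whose winning probabilities cannot all exceed $3/4$.

We also find the exact constants for $K$ states. With three or more signal values, monotonicity no longer protects the individuals. We construct a density that is decreasing and rapidly varying along every ray, under which the other individual's conclusion is a uniform lottery over the states. Finally, we give a density under which three quarters of a population become certain of the false state, whatever the true accuracy in $(1/2,1)$.

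The closest work is ACY and its published version (Acemoglu, Chernozhukov and Yildiz, 2016). Both characterize agreement under a uniform convergence assumption. Both also produce disagreement with perturbations that are not rescalings of one density, and in Example 2 of ACY that disagreement is complete. Our results concern the scale families of their characterization, where the rescaling itself turns out to impose a limit. Our examples fall outside their regularity conditions and do not contradict their theorems. Jackson, Malladi and McAdams (2026) obtain a different failure of learning, from slight uncertainty about noise in relayed messages.

The constant $3/4$ for long cycles of independent random variables is due to Usiskin (1964) and Trybuła (1965). We borrow two ideas from the literature on that problem: comparing medians, and using dice whose weights shift slowly between widely separated values. It is also classical that a non-monotone density need not inherit the behavior of its tail probabilities (see Bingham, Goldie and Teugels, 1987). Our contribution is to show that the dice bound governs learning under approximate certainty, to attain it with one density for all pairs at once, and to solve the problem with many states.

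Section 2 treats two states. Section 3 allows more states and signals, Section 4 applies the construction to voting, and Section 5 concludes. The Appendix contains the proofs for Section 3.

## 2 The Two-State Model

### 2.1 Environment

The state is $\theta\in\{A,B\}$. Given $\theta$ and an unknown accuracy $p$, the signals are independent, and each matches the state with probability $p$. Individual $i\in\{1,2\}$ gives prior probability $\pi^i\in(0,1)$ to $A$. In either state, his subjective density of $p$ on $[0,1]$ is

$$f^i_m(p)=c^i(m)\,f\big(m(p-\hat p^i)\big),\qquad m=1,2,\dots \tag{1}$$

Here $\hat p^i\in(1/2,1)$ and $c^i(m)$ is a normalizing constant. Throughout, a *determining density* is a symmetric, positive and continuous probability density $f$. We write $\Pr^i$ for the beliefs of $i$, suppressing $m$, and $j$ for the other individual.

We use Lemma 1 of ACY. On every path along which the share of signals matching the true state tends to $p$, the odds that $j$ gives to the false state converge to his prior odds multiplied by

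$$\Lambda^j_m=\frac{f\big(m(p+\hat p^j-1)\big)}{f\big(m(p-\hat p^j)\big)}. \tag{2}$$

Let $\phi^j_m$ be his limiting posterior on the *true* state. For $\epsilon\in(0,1/2)$, the events of complete disagreement and of correct agreement are

$$D^i_m(\epsilon)=\{\phi^i_m>1-\epsilon,\ \phi^j_m<\epsilon\},\qquad C_m(\epsilon)=\{\phi^1_m>1-\epsilon,\ \phi^2_m>1-\epsilon\}.$$

Under $\Pr^i$, in either state, the law of $m(p-\hat p^i)$ converges in total variation to that of a random variable $X$ with density $f$. At a cost of $o(1)$ in all probabilities, we may therefore write

$$\Lambda^j_m=\frac{f(mx+X)}{f(my+X)},\qquad x=\hat p^1+\hat p^2-1,\quad y=\hat p^i-\hat p^j. \tag{3}$$

Note that $|y|<x$. We will also use the fact that

$$\Pr(mv+X\in S)\to0\quad\text{if } v\ne0 \text{ and } S \text{ has finite Lebesgue measure.} \tag{4}$$

This holds in any dimension, because $X$ has a density and the part of $S-mv$ in any fixed ball has measure tending to zero.

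Taking $S=\{f\ge\delta\}$ in (4) shows that $\Lambda^i_m=f(m(2\hat p^i-1)+X)/f(X)\to0$ in probability. Thus each individual expects to learn the state, whatever $f$ is. If $f$ is eventually decreasing, as in ACY, then (3) also gives $\Pr^i(\Lambda^j_m\le1)\to1$, so neither expects the other to be misled.

### 2.2 Complete Disagreement

A *grid* is a sequence $0<t_1<t_2<\cdots$ tending to infinity. We say that $f$ *matches* a determining density $g$ on the grid if $f=g$ on $[-t_1,t_1]$ and both give the same probability to each cell $[t_l,t_{l+1}]$.

**Theorem 1.** *Fix $\beta\in[0,3/4]$, a determining density $g$ and a grid. There is a determining density $f$ matching $g$ such that, for all $\hat p^1\ne\hat p^2$, all priors, all $\epsilon\in(0,1/2)$ and $i=1,2$,*

$$\lim_{m\to\infty}{\Pr}^i\big(D^i_m(\epsilon)\big)=\beta,\qquad \lim_{m\to\infty}{\Pr}^i\big(C_m(\epsilon)\big)=1-\beta.$$

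**Remark 1.** Given $\delta>0$, take $t_1$ large and the cells so short that the tail probability of $g$ falls by a factor of at most $1+\delta$ across each. Then $f$ is within $\delta$ of $g$ in total variation, and all their tail probabilities agree up to a factor $1+\delta$. A distribution this close to the normal can therefore give $\beta=3/4$, and one this close to the Cauchy can give full agreement.

The construction spreads the graph of $f$ over widely separated layers. Each finite layer increases with the size of the error, and lower layers slowly replace higher ones. Put

$$s(r)=\sqrt{\log(1+r)},$$

so that $s(r)-s(m)\to0$ whenever $r/m$ has a finite positive limit. A *layering* is a measurable map $n:[0,\infty)\to\{0,1,\dots,\infty\}$ with $|n(r)-s(r)|\le3$ wherever $n(r)$ is finite.

**Lemma 1.** *Fix a layering, a determining density $g$ and a grid. There are a determining density $f$ matching $g$ and a positive function $F$ such that $f(z)=F(|z|)$ outside a set of finite measure and, whenever $|s(r)-s(r')|\le1$:*

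*(a) if $n(r)>n(r')$, then $F(r)\le e^{-r'}F(r')$;*

*(b) if $n(r)=n(r')<\infty$, then $F(r)=e^{r-r'}F(r')$;*

*(c) if $n(r)=n(r')=\infty$ and $r>r'$, then $F(r)\le e^{r'-r}F(r')$.*

**Proof.** Define $r_k$ by $s(r_k)=k+3$, so that layer $k$ is used only on $[0,r_k]$. Set $a_{-1}=1$ and choose positive numbers $a_k$ successively so that

$$a_ke^{r_k}\le\min\Big\{a_{k-1},\ \tfrac12\min_{[0,r_k]}g\Big\}.$$

The $a_k$ decrease. Let

$$F(r)=\begin{cases}a_{n(r)}\,e^{r}&\text{if } n(r)<\infty,\\ a_{\lfloor s(r)\rfloor+5}\,e^{-r}&\text{if } n(r)=\infty.\end{cases}$$

Parts (b) and (c) are immediate. Part (a) asserts that $F(r)\le a_{n(r')}$. For finite $n(r)$ this follows from $F(r)\le a_{n(r)-1}$. For infinite $n(r)$ it follows from $n(r')\le s(r)+4$.

On the $l$th cell, $F/g$ takes values in $[c_l,1/2]$ for some $c_l>0$. By the theorems of Lusin and Tietze, it agrees, outside a set of arbitrarily small measure, with a continuous function taking values in that interval. Raise this function continuously to 1 in short intervals at the two ends of the cell, and multiply by $g$. The result $\tilde F$ is continuous, satisfies $0<\tilde F\le g$, and equals $g$ at the grid points.

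Now restore the missing mass of each cell by adding a narrow continuous bump inside it. We can arrange that the outcome differs from $F$ on a subset of the $l$th cell of measure at most $2^{-l}$. Use $g$ on $[0,t_1]$ and extend symmetrically. ■

The next two lemmas make the layers at different points independent. We write $\{t\}$ for the fractional part of $t$.

**Lemma 2.** *Let $X$ have a density on $\mathbb R^d$.*

1. *Let $G$ be open with $\Pr(X\in G)=1$. Suppose that $(\Phi_m-c_m)/T_m\to\Psi$ in $C^2$ on compact subsets of $G$, for constants $c_m$ and $T_m\to\infty$, and that $\nabla\Psi\ne0$ almost everywhere on $G$. Then $\mathbb E\exp\big(2\pi\sqrt{-1}\,\Phi_m(X)\big)\to0$.*

2. *If $v_1,\dots,v_K$ are distinct nonzero vectors, the variables $\{\exp\|mv_k+X\|\}$ converge jointly in law to independent uniform variables on $[0,1]$.*

**Proof.** (Part 1) The density of $X$ can be approximated in $L^1$ by $C^1$ functions $\chi$ with compact support in $G\cap\{\nabla\Psi\ne0\}$. On such a support, $\|\nabla\Phi_m\|$ is eventually at least a constant times $T_m$, and the second derivatives of $\Phi_m$ are $O(T_m)$. Integration by parts gives

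$$\left|\int\chi\, e^{2\pi\sqrt{-1}\,\Phi_m}\right|\le\frac1{2\pi}\int\left|\operatorname{div}\frac{\chi\nabla\Phi_m}{\|\nabla\Phi_m\|^2}\right|=O(1/T_m).$$

(Part 2) By Weyl's criterion, it suffices to apply Part 1 to $\Phi_m(z)=\sum_kb_k\exp\|mv_k+z\|$ for each nonzero integer vector $b$. Let $R$ be the largest $\|v_k\|$ with $b_k\ne0$. Then, in $C^2$ on compact sets,

$$e^{-mR}\,\Phi_m(z)\to\sum_{k:\ \|v_k\|=R}b_k\exp\big(\langle v_k,z\rangle/R\big).$$

The exponents are distinct and nonzero, so the limit is a nonconstant analytic function. Its gradient is therefore nonzero almost everywhere. ■

Let $\lambda\in[0,1]$, and let $w\ge0$ be a continuous function that vanishes outside $(0,3)$ and satisfies $\sum_{k\in\mathbb Z}w(k-s)=1$ for all $s$. For $u\in[0,1)$ define

$$N(s,u)=\min\Big\{n:\ \lambda\sum_{k\le n}w(k-s)>u\Big\}, \tag{5}$$

with $N(s,u)=\infty$ if $u\ge\lambda$. For uniform $U$, the law $\mu_s$ of $N(s,U)$ gives mass $\lambda w(k-s)$ to $k$ and mass $1-\lambda$ to $\infty$.

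**Lemma 3.** *Suppose that $(u_{k,m})_{k\le K}$ converge in law to independent uniform variables, and that $s_{k,m}-s_m\to0$ in probability for a deterministic sequence $s_m$. Then the law of $(N(s_{k,m},u_{k,m}))_{k\le K}$ is within $o(1)$ of $\mu_{s_m}^{\otimes K}$ in total variation. Moreover, for any $\delta_m\to0$, with probability tending to one these values are unchanged by moving their arguments at most $\delta_m$.*

**Proof.** Since $N(s+1,u)=N(s,u)+1$, we may subtract $\lfloor s_m\rfloor$. It then suffices to consider subsequences along which $s_m\to\sigma\in[0,1]$. For all but finitely many $u\in(0,1)$, the function $N$ is constant near $(\sigma,u)$, and only finitely many values of $N$ occur. Both claims follow from the continuous mapping and portmanteau theorems. ■

**Proof of Theorem 1.** Choose $\lambda\in[0,1]$ with $\lambda-\lambda^2/4=\beta$, and let

$$w(t)=\tfrac13\big(1-\cos(2\pi t/3)\big)\quad\text{on }[0,3]. \tag{6}$$

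The cosines of three equally spaced angles sum to 0, and their squares sum to $3/2$. Hence, for every $s$,

$$\sum_kw(k-s)=1,\qquad\sum_kw(k-s)^2=\tfrac12.$$

Apply Lemma 1 to the layering $n(r)=N(s(r),\{e^r\})$. The resulting $f$ does not depend on the estimates or the priors.

Fix $\hat p^1\ne\hat p^2$, and put $r=|mx+X|$ and $r'=|my+X|$. Both $r'$ and $r-r'$ tend to infinity, and $s(r)$ and $s(r')$ are $s(m)+o(1)$. By (3) and (4), $\Lambda^j_m=F(r)/F(r')$ with probability tending to one. By Lemma 1, this ratio tends to infinity on the event

$$\{n(r)<n(r')\}\ \cup\ \{n(r)=n(r')<\infty\}, \tag{7}$$

and to zero on its complement.

By Lemmas 2 and 3, the two layers are asymptotically independent draws from $\mu_{s(m)}$. Two such draws are equal and finite with probability $\lambda^2/2$, and both infinite with probability $(1-\lambda)^2$. So the probability of (7) tends to

$$\frac12\Big(1-\frac{\lambda^2}2-(1-\lambda)^2\Big)+\frac{\lambda^2}2=\lambda-\frac{\lambda^2}4=\beta.$$

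Since $\phi^i_m\to1$ in probability, both limits follow. ■

Intuitively, when $\lambda=1$ the two candidate errors lie on different layers half of the time, and the contest between them is then fair. Otherwise they lie on the same layer, and the larger error wins.

### 2.3 The Upper Bound

The next theorem shows that no other construction improves on $3/4$, even if it is designed for a small open set of pairs.

**Theorem 2.** *For every determining density there is a set $E\subset(1/2,1)^2$, of Lebesgue measure zero and of first category, such that for all $(\hat p^1,\hat p^2)\notin E$, all priors and $i=1,2$,*

$$\limsup_{m\to\infty}{\Pr}^i\big(\Lambda^j_m<1\big)\ge\tfrac14.$$

*In particular, $\liminf_m\Pr^i(D^i_m(\epsilon))\le3/4$ whenever $\epsilon<\min\{\pi^j,1-\pi^j\}$.*

We state the dice argument in the generality needed for Section 3. Let

$$\gamma_K=\max_{0\le q\le1}q(1-q)^{K-1}=\frac{(K-1)^{K-1}}{K^K},$$

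so that $\gamma_2=1/4$.

**Lemma 4.** *Let $f$ be a positive probability density on $\mathbb R^d$. Let $W_1,\dots,W_K$ be independent copies of a random vector $W$ that has a density, and let $0<b_1<\min_{k\ge2}b_k$. Then*

$$\limsup_{m\to\infty}\ \Pr\Big(f(mb_1W_1)>\max_{k\ge2}f(mb_kW_k)\Big)\ge\gamma_K.$$

**Proof.** The total variation distance between $W$ and $aW$ tends to zero as $a\to1$. Hence, for $c>0$, the function $t\mapsto\Pr(f(tW)\ge c)$ is continuous on $(0,\infty)$. It tends to zero as $t\to\infty$, because $\{f\ge c\}$ has finite measure.

Given $t_0$, choose $c>0$ with $\Pr(f(t_0W)\ge c)\ge1/K$. Let $t\ge t_0$ be the largest number with $\Pr(f(tW)\ge c)\ge1/K$, and take $m=\lceil t/b_1\rceil$. For $k\ge2$ we have $mb_k>t$, so

$$\Pr\big(f(mb_kW_k)<c\big)>1-1/K.$$

As $t_0\to\infty$ we have $m\to\infty$ and $mb_1/t\to1$, so

$$\Pr\big(f(mb_1W_1)\ge c\big)\ge1/K-o(1).$$

The $K$ events are independent, and multiplying their probabilities gives the result. ■

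**Proof of Theorem 2.** Fix $i$, use $(x,y)$ as coordinates for the pair, and let

$$Q_m(x,y)=\Pr\big(f(mx+X)<f(my+X)\big).$$

By (3), the pairs at which the conclusion fails form a countable union of sets

$$E_{\eta,m_0}=\{(x,y):\ Q_m(x,y)\le\tfrac14-\eta\ \text{ for all } m\ge m_0\},\qquad\eta>0.$$

By Fatou's lemma each $Q_m$ is lower semicontinuous, so these sets are relatively closed. It suffices to prove that they are null, since a closed null set is nowhere dense.

Suppose that one has positive measure, and restrict attention to a sign of $y$ for which this remains true. Apply the Lebesgue density theorem in the coordinates $(\log x,\log|y|)$. It gives a square $[a,a+h]\times[b,b+h]$ of admissible pairs in which $E_{\eta,m_0}$ has relative measure at least $1-\eta/2$. Since $|y|<x$, we have $b<a$. Draw $(\log x,\log|y|)$ uniformly from the square, independently of $X$. Then

$$\mathbb E\,Q_m(x,y)\le\tfrac14-\tfrac\eta2\qquad(m\ge m_0). \tag{8}$$

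Now $(x,y)$ has a density. For each value of $X$, adding $X/m$ to both coordinates changes its law by $o(1)$ in total variation. Dominated convergence and the symmetry of $f$ give

$$\mathbb E\,Q_m(x,y)=\Pr\big(f(mx)<f(m|y|)\big)+o(1). \tag{9}$$

Here $|y|=e^bW_1$ and $x=e^aW_2$, where $\log W_1$ and $\log W_2$ are independent and uniform on $[0,h]$. By Lemma 4, the upper limit of (9) is at least $1/4$. This contradicts (8).

Finally, $\Lambda^j_m<1$ implies $\phi^j_m>\min\{\pi^j,1-\pi^j\}$, which gives the last statement. ■

### 2.4 Exceptional Pairs

Theorem 2 rests on the independence created by averaging over pairs. At special pairs, the two errors can be kept on the same layer.

**Theorem 3.** *For every determining density $g$ and every grid, there is a determining density $f$ matching $g$ such that $\Pr^i(D^i_m(\epsilon))\to1$ for all distinct rational $\hat p^1,\hat p^2$, all priors, all $\epsilon\in(0,1/2)$ and $i=1,2$.*

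**Proof.** Let $u_k(z)=2\operatorname{dist}(k!\,z,\mathbb Z)$, and apply Lemma 1 to

$$n(r)=\big\lfloor s(r)+u_{\lfloor s(r)\rfloor}(r)\big\rfloor.$$

Define $r,r'$ as in the proof of Theorem 1. Since $x$ and $y$ are rational, $u_k(r)=u_k(r')=u_k(X)$ for all large $k$ and all $m$. Hence, with probability tending to one, $n(r)=\nu(s(r))$ and $n(r')=\nu(s(r'))$, where $\nu(s)=\lfloor s+u_{\lfloor s\rfloor}(X)\rfloor$.

Almost surely, $\nu$ changes value only at the points $k+1-u_k(X)$. By the Riemann–Lebesgue lemma, $u_k(X)$ converges in law to a uniform variable. Thus, for $\delta<1/2$, the probability of a change within $\delta$ of $s(m)$ is at most $4\delta+o(1)$. Since $s(r)$ and $s(r')$ are $s(m)+o(1)$ and $\delta$ is arbitrary, $\Pr(n(r)=n(r'))\to1$. Lemma 1(b) and (4) now give $\Lambda^j_m\to\infty$ in probability. ■

## 3 Generalizations

Let there be $K\ge2$ states and $L\ge2$ signal values. Put $d=L-1$, and identify the directions within the simplex of signal distributions with Euclidean $\mathbb R^d$. A determining density is now a positive continuous density on $\mathbb R^d$ with $f(z)=f(-z)$.

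A *profile* consists of $2K$ distinct interior points $\hat p(i,\theta)$ of the simplex. As in Theorem 8 of ACY, individual $i$ has prior $\pi^i_\theta>0$, and his density for the signal distribution $p$ in state $\theta$ is proportional to $f(m(p-\hat p(i,\theta)))$. The event $D^i_m(\epsilon)$ is defined as before. We call a profile *aligned* if

$$\|\hat p(i,\theta)-\hat p(j,\theta)\|<\|\hat p(i,\theta)-\hat p(j,\theta')\|\quad\text{for all } i \text{ and all } \theta'\ne\theta.$$

Alignment plays the role of the condition $\hat p^1,\hat p^2>1/2$. With a standard normal $f$, it guarantees agreement.

**Theorem 4.**

1. *There is a spherically symmetric determining density such that, for every aligned profile, all priors, and all $i$, $\theta$ and $\epsilon\in(0,1/2)$,*
$$\liminf_{m\to\infty}{\Pr}^i\big(D^i_m(\epsilon)\mid\theta\big)\ge1-\gamma_K.$$

2. *Fix any determining density, priors, $i$, $\theta$ and $\epsilon<\pi^j_\theta$. This lower limit is at most $1-\gamma_K$ on a set of aligned profiles of positive measure. If $f$ is spherically symmetric, it is at most $1-\gamma_K$ at almost every aligned profile.*

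Since $\gamma_K\sim1/(eK)$, with many states the other individual can do worse than a random guess by a factor approaching $e$.

With binary signals, a decreasing density rules out complete disagreement. One more signal value removes this protection.

**Theorem 5.** *Let $L\ge3$.*

1. *There is a determining density that strictly decreases along every ray from the origin, is $O(e^{-\|z\|^2})$, and satisfies $f(tz)/f(z)\to0$ as $\|z\|\to\infty$ for each $t>1$, with the following property. For every profile, all priors, and all $i$, $\theta$, $\theta'$ and $\epsilon\in(0,1/2)$,*
$${\Pr}^i\big(j\text{'s limiting posterior on }\theta'\text{ exceeds }1-\epsilon\ \big|\ \theta\big)\to1/K.$$
*In particular, $\Pr^i(D^i_m(\epsilon)\mid\theta)\to1-1/K$.*

2. *Fix any determining density that is nonincreasing along rays, priors, $i$, $\theta$ and $\epsilon<\pi^j_\theta$. Then $\liminf_m\Pr^i(D^i_m(\epsilon)\mid\theta)\le1-1/K$ on a set of aligned profiles of positive measure.*

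Thus the convergence conditions in Theorem 8 of ACY cannot be replaced by monotonicity and rapid variation along every ray.

## 4 An Application to Voting

The probabilities above are subjective, and the densities oscillate very quickly. In a large population, neither feature is needed.

Return to the two-state model. A continuum of voters share a prior on the state and a determining density. Their estimates $\hat p$ are distributed with a density on $(1/2,1)$. They all observe the same signals, whose true accuracy is a fixed $p\in(1/2,1)$. If they were certain of their estimates, all of them would learn the state.

**Proposition 1.** *There is a determining density with the following properties.*

1. *The function $\log f$ is Lipschitz. As $|z|\to\infty$, its derivative is $O(\log^4|z|/|z|)$ almost everywhere, and $-\log f(z)$ is of order $\log^2|z|$.*

2. *For every such population, every $p\in(1/2,1)$ and every $\epsilon\in(0,1/2)$, the share of voters whose limiting posterior on the true state is below $\epsilon$ tends to $3/4$ as $m\to\infty$.*

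**Proof.** Take $N$ from (5) and (6) with $\lambda=1$. For $t\ge1$, let

$$\ell(t)=-t^2\big(1+N(\sqrt t,\{t^2\})-\sqrt t\big),\qquad\bar\ell(t)=t^2\int_t^{t+t^{-2}}\ell(v)\,dv.$$

Then $-4t^2\le\ell(t)\le-t^2$, and $\bar\ell$ is locally Lipschitz with derivative $O(t^4)$. Let $f(z)$ be proportional to $\exp\bar\ell(\max\{1,\log|z|\})$. This gives Part 1.

Draw a voter at random, and put

$$t=\log\big(m(p+\hat p-1)\big),\qquad t'=\log\big(m|p-\hat p|\big).$$

The difference $t-t'$ is positive and does not depend on $m$. For integers $(a,b)\ne(0,0)$,

$$\frac{at^2+bt'^2-(a+b)\log^2m}{2\log m}\to a\log(p+\hat p-1)+b\log|p-\hat p|$$

in $C^2$ on compact subsets of $(1/2,1)\setminus\{p\}$. The limit has at most one critical point as a function of $\hat p$. By Lemma 2(1), Weyl's criterion and Lemma 3, the layers $n,n'$ at $t,t'$ are asymptotically independent draws from $\mu_{\sqrt{\log m}}$.

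Across each averaging interval, $v^2$ and $\sqrt v$ change by $o(1)$. By Lemma 3, with probability tending to one the layer is constant on both intervals. With the layer held fixed, the derivative of $\ell$ is $t^{3/2}/2+O(t)$. Therefore $\bar\ell=\ell+o(1)$ at $t$ and $t'$, and the logarithm of the voter's ratio (2) is

$$(n'-n)\,t^2+\big(\tfrac12+o(1)\big)(t-t')(\log m)^{3/2}.$$

This tends to $+\infty$ when $n\le n'$ and to $-\infty$ otherwise. As in the proof of Theorem 1, $\Pr(n\le n')\to3/4$. ■

For large $m$, a sincere majority vote therefore selects the false state. This happens although the data are unlimited and every voter is almost sure, correctly, that the signals point toward the truth.

## 5 Concluding Remarks

In the scale families of ACY, tail probabilities alone say nothing about the chance of complete disagreement. Any tails are compatible with any limiting probability from 0 to $3/4$. What survives without regularity conditions is the bound of $3/4$, which comes from integrability and rescaling alone.

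The bound concerns statements that hold for all large $m$, which is the form that ACY's results take. It does not restrict individual values of $m$, and we do not claim that $3/4$ is the largest possible share of misled voters in an arbitrary population. We also leave open which combinations of agreement, partial disagreement and complete disagreement can occur together in the limit.

## 6 Appendix: Omitted Proofs

Fix $i$ and the true state $\theta$, and put $v_{\theta'}=\hat p(i,\theta)-\hat p(j,\theta')$ for each state $\theta'$. These $K$ vectors are distinct and nonzero.

By Lemma 3 of ACY, limiting posteriors are proportional to the prior times the subjective density at the limiting frequency. All points of the profile are interior, so ratios of normalizing constants tend to one. As in (3), we may therefore take $j$'s limiting posterior on $\theta'$ to be proportional to

$$(1+o(1))\,\pi^j_{\theta'}\,f(mv_{\theta'}+X), \tag{10}$$

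where $X$ has density $f$. By (4), $\phi^i_m\to1$ in probability.

**Proof of Theorem 4.** (Part 1) In (5), take $\lambda=1$ and $w(t)=\max\{0,1-|t-1|\}$. Let $n(r)=N(s(r),\{e^r\})$. Take $F$ and $\tilde F$ from the proof of Lemma 1, with $g$ standard normal and $\tilde F=g$ on $[0,t_1]$. Choose the exceptional sets so small that $\tilde F(\|z\|)=F(\|z\|)$ outside a subset of $\mathbb R^d$ of finite measure. Let $f(z)$ be proportional to $\tilde F(\|z\|)$.

By Lemmas 2 and 3, the layers at the $K$ radii $\|mv_{\theta'}+X\|$ are asymptotically independent. Up to $o(1)$ in total variation, each equals $\lfloor s(m)\rfloor+1$ with probability $q_m=1-\{s(m)\}$, and $\lfloor s(m)\rfloor+2$ otherwise.

By alignment, the radius for $\theta$ is smaller than every other by an amount of order $m$. Suppose that some $\theta'\ne\theta$ has a layer number no larger than that of $\theta$. Then Lemma 1(a) or (b), together with (4) and (10), sends $j$'s posterior on $\theta$ to zero. The remaining event has probability $q_m(1-q_m)^{K-1}+o(1)\le\gamma_K+o(1)$.

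(Part 2) For each profile, let

$$Q_m=\Pr\Big(f(mv_\theta+X)\ge\max_{\theta'\ne\theta}f(mv_{\theta'}+X)\Big).$$

On this event, (10) gives $\phi^j_m\ge\pi^j_\theta-o(1)>\epsilon$. It therefore suffices to show that $\limsup_mQ_m\ge\gamma_K$ on the stated sets. If the profile is random and $(v_{\theta'})$ has a joint density, then $X$ can be dropped from $\mathbb E\,Q_m$ at a cost of $o(1)$, exactly as in (9).

For general $f$, fix a small $\delta>0$ and draw a profile in three steps.

- Draw $\hat p(i,\theta)$ uniformly within distance $\delta$ of the center of the simplex.
- Draw independent vectors $W_{\theta'}$, uniform on $\{\delta/2<\|z\|<\delta\}$. Place $j$'s points so that $v_\theta=W_\theta/8$ and $v_{\theta'}=W_{\theta'}$ for $\theta'\ne\theta$.
- For $\theta'\ne\theta$, draw $\hat p(i,\theta')$ uniformly in a ball around $\hat p(j,\theta')$ whose radius is one eighth of the least distance between $j$'s points.

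The profile has an absolutely continuous law, and by the triangle inequality it is almost surely aligned. Moreover,

$$\mathbb E\,Q_m=\Pr\Big(f(mW_\theta/8)\ge\max_{\theta'\ne\theta}f(mW_{\theta'})\Big)+o(1). \tag{11}$$

Fatou's lemma and Lemma 4 give $\mathbb E\limsup_mQ_m\ge\limsup_m\mathbb E\,Q_m\ge\gamma_K$. Hence $\limsup_mQ_m\ge\gamma_K$ on a set of positive measure.

Now let $f$ be spherically symmetric. If the claim fails, then for some $\eta>0$ and $m_0$ there is a set of aligned profiles of positive measure on which $Q_m\le\gamma_K-\eta$ for all $m\ge m_0$. Use smooth local coordinates that include the $K$ numbers $\log\|v_{\theta'}\|$. Choose a closed coordinate cube of aligned profiles in which this set has relative measure at least $1-\eta/2$.

Under the uniform law on the cube, $\mathbb E\,Q_m\le\gamma_K-\eta/2$ for $m\ge m_0$. The numbers $\log\|v_{\theta'}\|$ are independent and uniform on intervals of equal length, and the interval for $\theta$ starts strictly lowest. Once $X$ is dropped, only these norms matter. Lemma 4, applied to a vector $W$ with log-uniform norm and uniform direction, gives a contradiction. ■

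**Proof of Theorem 5.** (Part 1) For $z\ne0$, put $\psi(z)=z_1^2/\|z\|^2$. Let $U_0=0$ and $U_k(z)=\sin^2\big(\pi e^{k^4}\psi(z)\big)$ for $k\ge1$. For $k\le s\le k+1$, define

$$H(s,z)=2s+(k+1-s)\,U_k(z)+(s-k)\,U_{k+1}(z).$$

This function depends on $z$ only through the line that $z$ spans. It is continuous in $s$, with slope between 1 and 3, and $H\ge2s$. Set $h(z)=H(s(\|z\|),z)$ and $h(0)=0$, and let

$$f(z)=C\exp\big(-e^{h(z)^2/2}\big).$$

Then $f$ is symmetric, positive, continuous and strictly decreasing along rays. Since $e^{h(z)^2/2}\ge(1+\|z\|)^2$, it is $O(e^{-\|z\|^2})$ and can be normalized. For $t>1$,

$$h(tz)^2-h(z)^2\ge2\big(s(t\|z\|)^2-s(\|z\|)^2\big)\to2\log t,$$

so $f(tz)/f(z)\to0$.

Let $k=\lfloor s(m)\rfloor$. We claim that the $2K$ numbers

$$e^{k^4}\psi(mv_{\theta'}+X),\qquad e^{(k+1)^4}\psi(mv_{\theta'}+X)$$

are asymptotically independent and uniform modulo one.

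For a nonzero integer vector $a$, let $\Psi_a(\xi)=\sum_{\theta'}a_{\theta'}\psi(v_{\theta'}+\xi)$. This function is analytic on $\mathbb R^d$ with $K$ points removed, a connected set because $d\ge2$. It has no limit at any point $-v_{\theta'}$ with $a_{\theta'}\ne0$. It is therefore nonconstant near the origin. Hence, for some $q\ge1$, the functions $m^q(\Psi_a(z/m)-\Psi_a(0))$ converge in $C^2$ on compact sets to a nonconstant polynomial.

A nontrivial integer combination of the $2K$ numbers has the form

$$e^{k^4}\Psi_a(X/m)+e^{(k+1)^4}\Psi_b(X/m),\qquad(a,b)\ne(0,0).$$

Since $m<e^{(k+1)^2}$, both $e^{k^4}$ and $e^{(k+1)^4-k^4}$ outgrow every power of $m$. Thus Lemma 2(1) applies, with the second term dominant if $b\ne0$ and only the first present otherwise. Weyl's criterion proves the claim.

We have $h(mv_{\theta'}+X)=H(s(m),mv_{\theta'}+X)+o(1)$. Along any subsequence with $\{s(m)\}\to\sigma$, the $K$ variables $h(mv_{\theta'}+X)-2s(m)$ therefore converge in law to independent copies of

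$$(1-\sigma)\sin^2(\pi U)+\sigma\sin^2(\pi U'),$$

where $U$ and $U'$ are independent and uniform. This law has no atoms. So each state has the smallest value of $h$ with probability tending to $1/K$, and the gap to the next value is bounded away from zero in probability. Since these values of $h$ tend to infinity, (10) shows that $j$'s posterior concentrates on that state.

(Part 2) Use the random profile that led to (11). Monotonicity gives $f(mW_\theta/8)\ge f(mW_\theta)$, and the $K$ variables $f(mW_{\theta'})$ are exchangeable. Hence $\mathbb E\,Q_m\ge1/K-o(1)$, and Fatou's lemma completes the proof as before. ■
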